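\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\mbH}{\mathbb{H}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcH}{\mathcal{H}}

\title{Pure Differential Privacy for Functional Summaries\\ by Conditioning on One Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Independent Component Laplace Process (ICLP) mechanism of Lin and Reimherr releases an element of a separable Hilbert space under pure differential privacy (DP), provided that a weighted $\ell^1$ sensitivity is finite. The existing routes to this guarantee either construct a Radon--Nikodym derivative in infinite dimensions or extend a finite-dimensional inequality to all Borel sets. This work gives a proof that needs neither step. A Laplace variable is a difference of two exponential variables, and exponential variables are memoryless. Shifting the ICLP therefore has the same effect as conditioning it on one explicit event, and conditioning on an event of probability at least $e^{-\epsilon}$ multiplies no probability by more than $e^{\epsilon}$. Together with a short converse, this determines the exact noise level required for $\epsilon$-DP.
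\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy, Functional Data Analysis, Hilbert Space, Laplace Mechanism, Memoryless Property.

\section{Introduction}

\emph{Differential privacy} (DP), due to \citet{dwork2006}, requires that changing one record of a dataset have little effect on the distribution of what is published. For a vector-valued summary, the standard way to meet this requirement is to add independent Laplace noise to the coordinates, and the standard proof compares two Lebesgue densities. Many summaries, such as mean curves and density estimates, are functions. They belong to infinite-dimensional spaces, which have no Lebesgue measure.

\citet{lin2024} showed that Laplace noise still works in a separable Hilbert space if its scale decays along an orthonormal basis. They call this noise the \emph{Independent Component Laplace Process} (ICLP). Their main theorem states that the ICLP yields $\epsilon$-DP when it is calibrated to the sensitivity in a weighted $\ell^1$ norm. A companion theorem shows that finiteness of this norm cannot be dispensed with. Most of the work in their privacy proof goes into finding a substitute for the missing densities.

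We show that densities can be left out of the argument. Write a standard Laplace variable as $U-V$, with $U$ and $V$ independent standard exponential variables, and let $a\ge0$. Given $U>a$, the variable $U$ is distributed as $a+U$. Hence
\begin{equation}\label{eq:idea}
\mbP(a+U-V\in A)=\mbP(U-V\in A\mid U>a)\le e^{a}\,\mbP(U-V\in A).
\end{equation}
Nothing in this line depends on the dimension. For infinitely many coordinates one conditions on $\{U_j>a_j\text{ for all }j\}$. This event has probability $\exp(-\sum_j a_j)$, which is positive exactly when the shift is summable.

\subsection{Our Contributions}
\begin{enumerate}
\item We show that shifting the ICLP by an element of finite weighted $\ell^1$ norm is equivalent to conditioning it on a single event (Theorem~\ref{thm:shift}). The main theorem of \citet[Theorem~8]{lin2024} then follows from $\mbP(B\mid G)\le\mbP(B)/\mbP(G)$.

\item We obtain that theorem and the impossibility theorem of \citet[Theorem~7]{lin2024} as the two directions of one equivalence, with the optimal constant (Theorem~\ref{thm:main}). The covariance may be degenerate, and only differences of summaries are constrained. The exact constant also settles a factor of $\sqrt2$ between two normalizations used in their paper (Remark~\ref{rem:scale}).

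\item We derive their density formula as a consequence of the conditioning identity (Corollary~\ref{cor:density}), and we transfer the equivalence to the space of continuous functions (Corollary~\ref{cor:cont}). The main proof uses neither corollary.
\end{enumerate}

\subsection{Related Works}
\citet{hall2013} obtained $(\epsilon,\delta)$-DP for functions by adding a Gaussian process, and \citet{mirshani2019} developed this mechanism in Banach spaces. \citet{reimherr2019} showed that elliptical noise cannot give pure DP in infinite dimensions. The ICLP mechanism, and the identification of the weighted $\ell^1$ norm as the right notion of sensitivity, are due to \citet{lin2024}. Our converse keeps their idea of testing finitely many leading coordinates.

Infinite products of Laplace distributions also serve as priors in Bayesian inverse problems. Their densities under translation are given in \citet[Lemma~3.5]{agapiou2018} and \citet[Proposition~2.7]{agapiou2021}, on the basis of \citet{kakutani1948} and \citet{shepp1965}. Proposition~2.11 of \citet{agapiou2021} uses the density to obtain, for balls, the translation bound that underlies privacy.

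The ingredients of our argument are classical. The representation of a Laplace variable as a difference of exponentials can be found in \citet{kotz2001}. Exponential noise provides one-directional privacy guarantees in \citet{doudalis2017} and \citet{takagi2021}, and \citet{ding2021} use memorylessness to show that two private selection algorithms coincide. The reading of pure DP as a statement that each output distribution is dense in the other, of which conditioning is the basic example, appears in \citet{mironov2009}. Our contribution is to combine these ingredients into a proof for the ICLP. We are not aware of an earlier proof along these lines.

\subsection{Notations and Organization}
We write $\Lap(b)$ for the distribution with density $(2b)^{-1}e^{-|x|/b}$, and $U\sim\Exp(1)$ if $\mbP(U>t)=e^{-t}$ for all $t\ge0$. We put $x^+=\max(x,0)$, and adopt the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $e^{-\infty}=0$.

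Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and compares the proof with the earlier ones, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{apd:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional Summaries and Spaces}
Let $\mbH$ be a real separable Hilbert space with its Borel $\sigma$-field, and let $\mcD$ be a collection of datasets. A functional summary is a map $D\mapsto f_D$ from $\mcD$ to $\mbH$.

Fix a covariance operator $C$ on $\mbH$, together with an orthonormal basis $\{\phi_j\}_{j\ge1}$ of eigenfunctions. The eigenvalues satisfy $\lambda_j\ge0$ and $\sum_j\lambda_j<\infty$. For $h\in\mbH$ we write $h_j=\langle h,\phi_j\rangle$, and we set
\[
\|h\|_{1,C}=\sum_{j\ge1}\frac{|h_j|}{\sqrt{\lambda_j}}\in[0,\infty],
\qquad
\mcH_{1,C}=\{h\in\mbH:\|h\|_{1,C}<\infty\}.
\]

\subsection{Differential Privacy}
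We write $D\sim D'$ when two datasets are adjacent, that is, when they differ in one record. This relation is symmetric.

\begin{definition}\label{def:dp}
A family $\{\tilde f_D:D\in\mcD\}$ of random elements of $\mbH$ achieves $\epsilon$-DP if
\[
\mbP(\tilde f_D\in A)\le e^{\epsilon}\,\mbP(\tilde f_{D'}\in A)
\]
for all $D\sim D'$ and all Borel sets $A\subseteq\mbH$.
\end{definition}

The noise will be calibrated to the global sensitivity
\[
\Delta=\sup_{D\sim D'}\|f_D-f_{D'}\|_{1,C}\in[0,\infty].
\]

\section{The ICLP Mechanism via Conditioning}\label{sec:main}
We first recall the noise and express it through exponential variables. We then state the conditioning identity and the privacy theorem that it implies.

\subsection{Independent Component Laplace Process}
The following definition is that of \citet{lin2024}, except that we leave the scale of the Laplace variables free.

\begin{definition}\label{def:iclp}
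Let $b>0$. A centered ICLP with scale $b$ is a random element
\[
Z=\sum_{j\ge1}\sqrt{\lambda_j}\,Z_j\phi_j,
\qquad Z_j\overset{\text{i.i.d.}}{\sim}\Lap(b).
\]
The ICLP mechanism with noise level $\sigma>0$ releases $\tilde f_D=f_D+\sigma Z$.
\end{definition}

Since $\E\sum_j\lambda_jZ_j^2=2b^2\sum_j\lambda_j<\infty$, the series converges in $\mbH$ almost surely. Its sum is a measurable function of $(Z_j)_{j\ge1}$, so its law does not depend on which i.i.d.\ $\Lap(b)$ sequence is used. We denote the law of $h+\sigma Z$ by $P_h$.

If $U$ and $V$ are independent $\Exp(1)$ variables, then $U-V\sim\Lap(1)$, because
\[
\int_{(-x)^+}^{\infty}e^{-(x+v)}e^{-v}\,dv=\tfrac12e^{-|x|}.
\]
We may therefore realize the noise as
\begin{equation}\label{eq:rep}
\sigma Z=\sum_{j\ge1}s_j(U_j-V_j)\phi_j,
\qquad s_j=b\sigma\sqrt{\lambda_j},
\end{equation}
where $U_1,V_1,U_2,V_2,\dots$ are i.i.d.\ $\Exp(1)$.

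\subsection{Feasibility in Separable Hilbert Spaces}
The Laplace distribution is symmetric, so replacing any of the $\phi_j$ by $-\phi_j$ changes neither the law of $Z$ nor the norm $\|\cdot\|_{1,C}$. Whenever a shift $h\in\mbH$ is fixed, we choose these signs so that $h_j\ge0$ for all $j$. We then use \eqref{eq:rep} in that basis and put
\begin{equation}\label{eq:a}
a_j=\frac{h_j}{s_j}\in[0,\infty],
\qquad\text{so that}\qquad
\sum_{j\ge1}a_j=\frac{\|h\|_{1,C}}{b\sigma}.
\end{equation}

\begin{theorem}[Shifting as Conditioning]\label{thm:shift}
Let $h\in\mcH_{1,C}$ and $G=\{U_j>a_j\text{ for all }j\}$. Then
\[
\mbP(G)=\exp\Big\{-\frac{\|h\|_{1,C}}{b\sigma}\Big\}>0,
\]
and $P_h(A)=\mbP(\sigma Z\in A\mid G)$ for every Borel set $A\subseteq\mbH$.
\end{theorem}

Taking $h=f_D-f_{D'}$ explains why the mechanism is private. On an event of probability at least $e^{-\Delta/(b\sigma)}$, the mechanism run on $D'$ produces an exact sample of the mechanism run on $D$. The resulting bound cannot be improved.

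\begin{theorem}[The ICLP Mechanism]\label{thm:main}
Let $\epsilon>0$ and $\sigma>0$. The release $\tilde f_D=f_D+\sigma Z$ achieves $\epsilon$-DP if and only if
\[
\Delta\le b\sigma\epsilon.
\]
In particular:
\begin{enumerate}
\item If $0<\Delta<\infty$, then $\sigma=\Delta/(b\epsilon)$ achieves $\epsilon$-DP, and no smaller $\sigma$ does.
\item If $f_D-f_{D'}\notin\mcH_{1,C}$ for some $D\sim D'$, then no $\sigma$ achieves $\epsilon$-DP.
\end{enumerate}
\end{theorem}

If $\Delta=0$, adjacent datasets have equal summaries, so the choice $\sigma=\Delta/(b\epsilon)=0$ is trivially private as well. Part~1 contains Theorem~8 of \citet{lin2024}. Part~2 contains their Theorem~7, which assumes in addition that the difference lies in the Cameron--Martin space of $C$.

\begin{remark}[Normalization]\label{rem:scale}
Two scales occur in \citet{lin2024}. Their density formula and the calibration $\sigma=\Delta/\epsilon$ in their Theorem~8 correspond to $b=1$. Their definition of the ICLP takes the $Z_j$ to have unit variance, which means $b=1/\sqrt2$, and their Algorithm~1 accordingly uses $\sigma=\sqrt2\Delta/\epsilon$. Theorem~\ref{thm:main} proves both of these calibrations and shows that both are optimal. It also shows that they must not be mixed. If $0<\Delta<\infty$, unit-variance coefficients with $\sigma=\Delta/\epsilon$ give $\sqrt2\epsilon$-DP and no better.
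\end{remark}

Although the proof of Theorem~\ref{thm:main} does not use the density of $P_h$, that density is easy to recover. By Bayes' rule it equals the conditional probability of $G$ given the noise, divided by $\mbP(G)$. This yields Theorem~6 of \citet{lin2024}.

\begin{corollary}[Density of the ICLP]\label{cor:density}
If $h\in\mcH_{1,C}$, then for $P_0$-almost every $z$,
\[
\frac{dP_h}{dP_0}(z)=\exp\Big\{-\frac1{b\sigma}\sum_{j:\lambda_j>0}\frac{|z_j-h_j|-|z_j|}{\sqrt{\lambda_j}}\Big\}.
\]
The series converges absolutely for every $z\in\mbH$.
\end{corollary}

\subsection{Comparison with Earlier Proofs}
We know three other ways to obtain the privacy guarantee.
\begin{enumerate}
\item \citet{lin2024} first establish the formula of Corollary~\ref{cor:density}. They control the series by a variance computation and identify the resulting measure by its moment generating function. They then bound a ratio of two such densities.

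\item One can quote the density from \citet{agapiou2021} and apply the triangle inequality. The work is then done by the theorems of Kakutani and Shepp on infinite product measures.

\item One can adapt the cylinder-set method that \citet{hall2013} use for Gaussian noise. This means bounding the ratio of Laplace densities on each $\mbR^m$, checking that the cylinder sets form an algebra that generates the Borel $\sigma$-field of $\mbH$, and extending the inequality by a monotone class or approximation argument. It is the shortest complete argument that we can assemble from earlier work.
\end{enumerate}
Each of these routes consists of a likelihood-ratio estimate and a separate argument for reaching infinite dimensions. The conditioning proof has neither part. Its only inequality is $\mbP(B\cap G)\le\mbP(B)$, applied directly to an arbitrary Borel event, and it takes the same steps in $\mbH$ as \eqref{eq:idea} takes in $\mbR$. It uses just two general facts about infinite sequences. The probability of a countable intersection of independent events is the product of their probabilities, and an i.i.d.\ sequence has a law determined by its marginal. The second fact is already needed for Definition~\ref{def:iclp} to specify a mechanism.

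\subsection{Extension to the Space of Continuous Functions}
Point evaluations are not defined on $L^2$. To protect them, \citet{lin2024} pass to the space $\mcC(T)$ of continuous functions with the supremum norm, and their Theorem~9 gives a H\"older condition on the covariance under which the ICLP has continuous paths. We do not revisit that regularity result. Whenever the paths are continuous, the privacy statement carries over unchanged.

\begin{corollary}\label{cor:cont}
Let $T\subset\mbR^d$ be compact, let $\nu$ be a finite Borel measure with support $T$, and let $\mbH=L^2(T,\nu)$. Suppose that every $f_D$ belongs to $\mcC(T)$, and that $Z$ is a random element of $\mcC(T)$ which, viewed in $\mbH$, is an ICLP with scale $b$. Then $f_D+\sigma Z$ achieves $\epsilon$-DP on the Borel sets of $\mcC(T)$ if and only if $\Delta\le b\sigma\epsilon$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
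We have derived the privacy of the ICLP mechanism from the memoryless property of the exponential distribution. The argument also gives the sensitivity norm a direct meaning: $\|h\|_{1,C}/(b\sigma)$ is the negative log-probability of an event on which the noise imitates its own shift by $h$. The space $\mcH_{1,C}$ consists of exactly those shifts for which this event has positive probability.

The method is limited to bounded likelihood ratios, since conditioning on an event of positive probability can produce nothing else. It therefore does not recover the Cameron--Martin criterion for equivalence of $P_h$ and $P_0$ \citep[Theorem~5]{lin2024}. As the proofs below show, neither direction of the privacy theorem requires that criterion.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{apd:proofs}

\subsection{Proof of Theorem~\ref{thm:shift}}
\begin{proof}
By independence and \eqref{eq:a},
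\[
\mbP(G)=\prod_{j\ge1}e^{-a_j}=e^{-\|h\|_{1,C}/(b\sigma)}>0.
\]
In the same way, for every $m$ and all $u_1,v_1,\dots,u_m,v_m\ge0$,
\[
\mbP\big(G\cap\{U_j-a_j>u_j,\ V_j>v_j\text{ for all }j\le m\}\big)
=\mbP(G)\prod_{j\le m}e^{-u_j}e^{-v_j}.
\]
Thus, under $\mbP(\,\cdot\mid G)$, the variables $U_1-a_1,V_1,U_2-a_2,V_2,\dots$ are i.i.d.\ $\Exp(1)$. Every $a_j$ is finite, so $h_j=s_ja_j$ for all $j$, and
\[
\sigma Z-h=\sum_{j\ge1}s_j\big((U_j-a_j)-V_j\big)\phi_j.
\]
Under $\mbP(\,\cdot\mid G)$, the right-hand side is again a series of the form \eqref{eq:rep}, so it has law $P_0$. Hence the conditional law of $\sigma Z$ given $G$ is $P_h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $D\sim D'$ and let $h=f_D-f_{D'}$. After translation by $-f_{D'}$, the requirement of Definition~\ref{def:dp} for this ordered pair reads
\begin{equation}\label{eq:pair}
P_h(A)\le e^{\epsilon}P_0(A)\qquad\text{for all Borel sets }A\subseteq\mbH.
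\end{equation}
We show that \eqref{eq:pair} holds if and only if $\|h\|_{1,C}\le b\sigma\epsilon$. The theorem follows by ranging over all adjacent pairs.

\emph{Sufficiency.} If $\|h\|_{1,C}\le b\sigma\epsilon$, then Theorem~\ref{thm:shift} gives $\mbP(G)\ge e^{-\epsilon}$ and
\[
P_h(A)=\mbP(\sigma Z\in A\mid G)\le\frac{P_0(A)}{\mbP(G)}\le e^{\epsilon}P_0(A).
\]

\emph{Necessity.} Let $N_j=s_j(U_j-V_j)$ be the $j$th coordinate of $\sigma Z$. Then
\[
\mbP(N_j\ge h_j)=e^{-a_j}\,\mbP(N_j\ge0).
\]
Indeed, if $s_j>0$, both sides equal $\frac12e^{-a_j}$. If $s_j=0$, both sides equal $1$ when $h_j=0$ and $0$ when $h_j>0$. For $A_m=\{x\in\mbH:x_j\ge h_j\text{ for all }j\le m\}$, independence therefore gives
\[
P_0(A_m)=e^{-(a_1+\dots+a_m)}P_h(A_m),
\qquad P_h(A_m)\ge2^{-m}>0.
\]
So \eqref{eq:pair} forces $a_1+\dots+a_m\le\epsilon$ for every $m$. By \eqref{eq:a}, $\|h\|_{1,C}\le b\sigma\epsilon$.
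\end{proof}

\subsection{Proof of Corollary~\ref{cor:density}}
\begin{proof}
Absolute convergence follows from $\big||z_j-h_j|-|z_j|\big|\le|h_j|$. The formula is unaffected by the signs of the $\phi_j$, so we may use \eqref{eq:a}.

Let $L_j=U_j-V_j$ and $M_j=\min(U_j,V_j)$. The map $(u,v)\mapsto(l,w)=(u-v,\min(u,v))$ is a piecewise linear, area-preserving bijection from $(0,\infty)^2$ onto $\mbR\times(0,\infty)$, and
\[
e^{-u-v}=\tfrac12e^{-|l|}\cdot2e^{-2w}.
\]
This gives the classical fact that the $M_j$ are i.i.d.\ exponential with rate $2$ and are independent of $L=(L_j)_{j\ge1}$. Since $U_j=M_j+L_j^+$,
\[
\mbP(G\mid L)=\exp\Big\{-\sum_{j\ge1}2(a_j-L_j^+)^+\Big\}
=\mbP(G)\exp\Big\{-\sum_{j\ge1}\big(|L_j-a_j|-|L_j|\big)\Big\}.
\]
Here we used the identity $2(a-l^+)^+=a+|l-a|-|l|$ for $a\ge0$. Both of its sides equal $2a$ for $l\le0$, equal $2(a-l)$ for $0\le l\le a$, and vanish for $l\ge a$. As $\sigma Z$ is a function of $L$, Theorem~\ref{thm:shift} yields
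\[
P_h(A)=\frac{\E\big[\mathbf 1_A(\sigma Z)\,\mbP(G\mid L)\big]}{\mbP(G)}
=\E\Big[\mathbf 1_A(\sigma Z)\exp\Big\{-\sum_{j\ge1}\big(|L_j-a_j|-|L_j|\big)\Big\}\Big].
\]
If $\lambda_j=0$, then $a_j=0$ and the $j$th term vanishes. Otherwise $a_j=h_j/s_j$ and $L_j=z_j/s_j$ with $z=\sigma Z$, which gives the stated formula.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cont}}
\begin{proof}
Let $\iota:\mcC(T)\to\mbH$ be the natural map, and let $\mathcal G$ be the $\sigma$-field of all sets $\iota^{-1}(A)$ with $A$ Borel in $\mbH$. Theorem~\ref{thm:main} characterizes $\epsilon$-DP on $\mathcal G$, so it suffices to show that $\mathcal G$ is the Borel $\sigma$-field of $\mcC(T)$.

Since $\iota$ is continuous, every set in $\mathcal G$ is Borel. Conversely, fix $t\in T$ and let $B_k=\{s\in T:|s-t|<1/k\}$, so that $\nu(B_k)>0$. For every $x\in\mcC(T)$,
\[
x(t)=\lim_{k\to\infty}\frac{\langle\iota x,\mathbf 1_{B_k}\rangle}{\nu(B_k)}.
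\]
Hence each evaluation $x\mapsto x(t)$ is $\mathcal G$-measurable. The supremum norm is a supremum over a countable dense subset of $T$, so $\mathcal G$ contains all balls of $\mcC(T)$. As $\mcC(T)$ is separable, $\mathcal G$ contains all Borel sets.
\end{proof}

\end{document}
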